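\documentclass{article}
\usepackage{amssymb}
\def\sbd{\vspace{8pt}\noindent\bf}
\def\qed{\hfill$\Box$\par\vspace{6pt}}

\begin{document}
\begin{center}
{\Large{\bf Deciding the Unification Type of\\[4pt] Second-Order Linear Problems}}
\\[15pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\thispagestyle{empty}

We study second order unification problems whose equations relate terms of base type and in which no second order variable occurs twice. We prove that such a problem has either a finite complete set of unifiers or no minimal complete set at all. We give an algorithm that decides which case holds and computes the finite set when there is one. The existence of this set is a coNP-complete question.

\section{A Construction of the Unifiers of a Second Order Linear Problem}

We work in simply typed lambda-calculus modulo $\alpha\beta\eta$, with one base type $\iota$. All constants and variables have type $\iota$ or $\iota\to\dots\to\iota$, and there are infinitely many variables of each of these types. A normal term of type $\iota$ is thus a tree labelled by constants and variables. We write $t|_\xi$ for the subterm of $t$ at the position $\xi$. A term is {\it first order} if all its variables have type $\iota$.

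A {\it problem} $N$ is a finite set of equations between terms of type $\iota$. Following Dowek \cite{Dowek}, we call $N$ {\it linear} if no second order variable occurs twice in it. First order variables may be repeated, and unifiers may copy or erase their arguments.

A unifier $\theta$ is an {\it instance} of a unifier $\sigma$ if there is a substitution $\rho$ such that $\theta=\rho\sigma$ on the variables of $N$. A set of unifiers is {\it complete} if every unifier is an instance of one of its elements. It is {\it minimal} if none of its elements is an instance of another.

{\sbd Remark:} Dowek \cite{Dowek} shows that a variant of Huet's algorithm \cite{Huet75} terminates on linear problems. He obtains a finite complete set of unifiers provided that the remaining flexible-flexible equations can be removed by substituting for first order variables. We ask exactly when a finite complete set exists, and what happens otherwise.

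Other sufficient conditions are known, such as those of Prehofer \cite{Prehofer} and the solid fragment of Vukmirovi\'c, Bentkamp and Nummelin \cite{VBN}, where variables are applied only to bound variables and to ground terms. In general higher order unification, minimal complete sets need not exist \cite{Huet76}. For equational theories, the unification type is undecidable \cite{Nutt}.

{\sbd Proposition:} (Main result) Let $N$ be a second order linear problem.
\begin{enumerate}
\item Either $N$ has a finite complete set of unifiers, or it has no minimal complete set.
\item One can compute a finite set of unifiers of $N$ that is complete as soon as some finite set is.
\item Deciding, given $N$, whether it has a finite complete set of unifiers is coNP-complete.
\end{enumerate}

The three parts are proved in the three sections of this paper.

We first name subterms, much as in the superficial form of \cite{Dowek}. We repeatedly replace an innermost subterm $F(a_1,\dots,a_k)$ headed by a second order variable with a fresh variable $z$, and set aside the equation $F(a_1,\dots,a_k)=z$. Each unifier extends uniquely to the new variables, and the instance relation is unchanged. So we may suppose that $N$ is {\it flat}: it consists of a set $E$ of first order equations and of equations
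$$F_i(a_{i,1},\dots,a_{i,k_i})=t_i$$
where the $F_i$ are distinct and the terms $a_{i,l}$ and $t_i$ are first order. Since the $F_i$ can be constant functions, $N$ is solvable exactly when $E$ is. We suppose that it is. Let $T$ be the set of subterms of the terms in $E$, of the $a_{i,l}$ and of the $t_i$.

Let $\theta$ be a unifier and write $\theta F_i=\lambda u_1\dots u_{k_i}.\,p_i$. An {\it $i$-representation} of a term $t$ is obtained from $t$ by replacing some disjoint occurrences of the terms $\theta a_{i,l}$ by the corresponding $u_l$. Thus $p_i$ is an $i$-representation of $\theta t_i$. A {\it mark} of $\theta$ is a triple $(i,\xi,l)$ such that $p_i|_\xi=u_l$.

For each unifiable set of equations between elements of $T$ that contains $E$, we fix an idempotent most general unifier without new variables. These substitutions are the {\it stages}, and $\mu_0$ is the stage of $E$. A stage $\mu$ is computed in polynomial time by merging nodes in the directed acyclic graph of $T$ \cite{PW}. In particular $\mu T$ is closed under subterms. We say that $\theta$ {\it satisfies} $\mu$ if it solves the equations that define $\mu$, that is if $\theta\mu s=\theta s$ for all $s\in T$.

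Suppose that $\theta$ satisfies $\mu$. The following notions are relative to $\mu$.
\begin{itemize}
\item A mark $(i,\xi,l)$ is {\it closed} if $\xi$ is a position of $\mu t_i$ and $(\mu t_i)|_\xi=\mu a_{i,l}$.
\item A {\it leaf} of $\theta$ at a variable $z$ is a pair $e=(i,\pi)$ such that $(\mu t_i)|_\pi=z$, the position $\pi$ exists in $p_i$, and there is no closed mark at this position. We put $q_e=p_i|_\pi$. This is an $i$-representation of $\theta z$.
\item The {\it arguments} of this leaf are the terms $\mu a_{i,l}$. The leaf {\it uses} $\mu a_{i,l}$ if $u_l$ occurs in $q_e$.
\end{itemize}
We write $p_i^\theta$ and $q_e^\theta$ when several unifiers are involved.

A {\it frame} $c$ consists of a stage $\mu$, an enumeration $y_1,\dots,y_r$ of the variables of $\mu T$, and a set $M$ of triples $(i,\xi,l)$ such that $(\mu t_i)|_\xi=\mu a_{i,l}$. Distinct triples of $M$ with the same $i$ must have incomparable positions. We write $S_j$ for the set of the terms of $\mu T$ whose variables are among $y_1,\dots,y_{j-1}$. The {\it leaves of $c$} at $y_j$ are the pairs $(i,\pi)$ such that $(\mu t_i)|_\pi=y_j$ and no $(i,\xi,l)\in M$ has $\xi$ a prefix of $\pi$. A unifier $\theta$ {\it has the frame} $c$ if
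\begin{itemize}
\item[(a)] it satisfies $\mu$ and is injective on $\mu T$,
\item[(b)] whenever $s\in\mu T$ and $\theta s$ is a proper subterm of $\theta y_j$, we have $s\in S_j$,
\item[(c)] its closed marks are the elements of $M$.
\end{itemize}
By injectivity, every mark of $p_i$ at a position of $\mu t_i$ is then closed, so $\theta$ and $c$ have the same leaves.

We now build unifiers $\sigma$ from a frame. Suppose that $\sigma$ is defined on $y_1,\dots,y_{j-1}$, hence on $S_j$. A {\it column} for $y_j$ consists of a term $s\in S_j$ and, for each leaf $e=(i,\pi)$ of $c$ at $y_j$, an $i$-representation $r_e$ of $\sigma s$ that involves only arguments belonging to $S_j$. There are finitely many columns. When we describe one, the components that we do not mention are equal to $\sigma s$. Choose a finite list of columns $(s^1,(r^1_e)),\dots,(s^k,(r^k_e))$, possibly empty or with repetitions. Take a fresh variable $K_j$ of arity $k$ and put
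$$\sigma y_j=K_j(\sigma s^1,\dots,\sigma s^k)\qquad\qquad q_e=K_j(r_e^1,\dots,r_e^k).$$
When all the $y_j$ are treated, put $\sigma x=\sigma\mu x$ for the other first order variables. Obtain $p_i$ from $\mu t_i$ by writing $u_l$ at $\xi$ for each $(i,\xi,l)\in M$, and $q_e$ at each leaf $e$. We call $\sigma$ a {\it filling} of $c$. We write $\sigma_{c,n}$ for the filling in which each list contains every column exactly $n$ times.

{\sbd Remark:} The idea of giving a fresh variable one place for each way of writing a term on the two sides of a flexible-flexible equation is found in \cite{VBN} and \cite{NM}. There the arguments contain no free variables. Here they do, which is why we need the enumeration and the repetitions.

{\sbd Lemma:} (Frames) There are finitely many frames and they can be listed. Every unifier has a frame. Every filling of $c$ is a unifier that has the frame $c$.

The first claim is clear. Given $\theta$, take the stage of all the equations between elements of $T$ that $\theta$ solves. This gives (a). Enumerate the variables $y$ by nondecreasing size of $\theta y$. This gives (b). Let $M$ be the set of closed marks.

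A filling $\sigma$ satisfies $\mu$, and $p_i$ is an $i$-representation of $\sigma t_i$, so $\sigma$ is a unifier. It is injective on $\mu T$ because the $K_j$ are distinct variables. Condition (b) holds because a proper subterm of $\sigma y_j$ contains no $K_h$ with $h\geq j$. Condition (c) holds because each $q_e$ begins with some $K_j$. \qed

{\sbd Lemma:} (Lifting) A unifier $\theta$ that has the frame $c$ is an instance of $\sigma_{c,n}$ for all large enough $n$.

For each $j$ write $\theta y_j=C_j[\theta s_1,\dots,\theta s_k]$, where the holes of the context $C_j$ are at the outermost proper subterms of the form $\theta s$ with $s\in\mu T$. By (b), the $s_g$ belong to $S_j$. Let $n$ be at least the number of holes of each $C_j$ and let $\sigma=\sigma_{c,n}$. We define $\rho K_j$ by induction on $j$, with the following invariant before step $j$.
\begin{quote}
For all $s\in S_j$ we have $\rho\sigma s=\theta s$, and every $i$-representation $q$ of $\theta s$ has a {\it lift}, that is an $i$-representation $\tilde q$ of $\sigma s$ such that $\rho\tilde q=q$.
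\end{quote}
Note that a representation $u_l$ of $\theta s$ is its own lift, since $\mu a_{i,l}=s$ by injectivity. If $s$ begins with a constant, its other representations can be lifted argument by argument. So it is enough, at step $j$, to treat the term $y_j$ and those of its representations that are not of the form $u_l$.

By the choice of $C_j$, such a representation has the form $C_j[q_1,\dots,q_k]$, where $q_g$ represents $\theta s_g$. In particular $q_e^\theta=C_j[q_{e,1},\dots,q_{e,k}]$ for each leaf $e$ at $y_j$. For each $g$, the term $s_g$ and the lifts $\tilde q_{e,g}$ form a column. As $n\geq k$, we can choose distinct places $d_1,\dots,d_k$ of $K_j$ that carry these columns. Put
$$\rho K_j=\lambda\bar v.\,C_j[v_{d_1},\dots,v_{d_k}].$$
Then $\rho\sigma y_j=\theta y_j$ and $\rho q_e^\sigma=q_e^\theta$. An arbitrary representation $C_j[q_1,\dots,q_k]$ is lifted by writing $\tilde q_g$ at the place $d_g$ of $\sigma y_j$, for each $g$. The invariant is preserved.

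Finally, $p_i^\theta$ and $p_i^\sigma$ agree above the leaves. Hence $\theta=\rho\sigma$. \qed

{\sbd Corollary:} A linear problem has a minimal complete set of unifiers if and only if it has a finite complete set.

Suppose that two elements of a minimal complete set have a common frame $c$. Both are instances of some $\sigma_{c,n}$, hence of one element of the set, so they are equal. The set thus has no more elements than there are frames. Conversely, a finite complete set is made minimal by removing redundant elements one at a time. \qed

\section{An Algorithm that Decides the Existence of a Finite Complete Set}

A frame is {\it unbounded} if it has two distinct leaves $e$ and $e'$ at the same variable $y_j$, such that $e$ has an argument $a\in S_j$, the term $a$ contains a variable $y_h$, and $e'$ has an argument $b\in S_h$. The value of $y_h$ may then contain any number of copies of the value of $b$.

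{\sbd Remark:} It is not enough to look for unbounded frames. With $0$ a constant, the problem $F(x)=z$, $G(0)=z'$ has a most general unifier, although it has an unbounded frame whose stage identifies $z$ and $z'$. We have to single out the identifications that remain when a unifier is generalized.

\vspace{8pt}
Let $\theta$ satisfy $\mu$. The {\it graph} of $\theta$ at $\mu$ has an edge $z\to y$ whenever $y$ occurs in an argument used by a leaf at $z$. In this case $\theta y$ is a subterm of $\theta z$. There is no edge $z\to z$: the argument would be $z$ itself and $q_e$ would be $u_l$, which is a closed mark. A term $b$ {\it covers} a term $a$ if every variable of $a$ can be reached from a variable of $b$ by a path, possibly empty.

Each of the following rules leads from $\mu$ to a new stage, by adding an equation between two distinct elements of $\mu T$ (more exactly, between preimages of them in $T$).
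\begin{itemize}
\item {\it Projection.} A mark $(i,\xi,l)$ is not closed, and $\xi$ is the position of a constant in $\mu t_i$. Add $(\mu t_i)|_\xi=\mu a_{i,l}$.
\item {\it Cycle.} Two distinct variables $y$ and $y'$ lie on a cycle of the graph. Add $y=y'$.
\item {\it Overlap.} Two distinct leaves $e$ and $e'$ at the same variable have $q_e|_\xi=u_l$ and $q_{e'}|_{\xi w}=u_k$. The corresponding arguments $a$ of $e$ and $b$ of $e'$ cover each other, $w$ is a position of $a$, and $a|_w\neq b$. Add $a|_w=b$.
\end{itemize}
In each case $\theta$ solves the added equation. A {\it run} of $\theta$ is a sequence of such steps, possibly empty, that starts at $\mu_0$. Each step decreases the number of variables of $\mu T$. So a run has at most $v$ steps, where $v$ is the number of first order variables of $N$.

We shall trace positions through a substitution $\rho$. For each symbol $f$ write $\rho f=\lambda\bar v.\,B_f$, with $B_f=f(\bar v)$ when $\rho$ does not affect $f$. The only {\it residual} of the empty position is itself. The residuals of a position $d\xi$ of $f(s_1,\dots,s_k)$ are the positions $\eta\zeta$ such that $B_f|_\eta=v_d$ and $\zeta$ is a residual of $\xi$ in $s_d$. The following facts are immediate by induction.
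\begin{itemize}
\item If $\zeta$ is a residual of $\xi$ in $t$, then $(\rho t)|_\zeta=\rho(t|_\xi)$. Each occurrence of $u_l$ in $\rho t$ is a residual of an occurrence of $u_l$ in $t$.
\item The residuals of $\xi$ depend only on the symbols strictly above $\xi$. If these are constants, the only residual is $\xi$.
\item The residuals of $\xi\xi'$ are the residuals of $\xi$ followed by those of $\xi'$ in $t|_\xi$.
\item Distinct residuals of one position are incomparable, and so are residuals of incomparable positions.
\end{itemize}

{\sbd Lemma:} (Persistence) Let $\sigma$ and $\theta=\rho\sigma$ be unifiers.
\begin{enumerate}
\item If $\sigma$ satisfies $\mu$, then every leaf $e$ of $\theta$ is a leaf of $\sigma$, and $q_e^\theta=\rho q_e^\sigma$.
\item Every run of $\theta$ is a run of $\sigma$.
\end{enumerate}

1. Only constants lie above a position of $\mu t_i$, so a mark of $\sigma$ at such a position is a mark of $\theta$. Hence a position $\pi$ of $\mu t_i$ that exists in $p_i^\theta$ exists in $p_i^\sigma$, and
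$$p_i^\theta|_\pi=\rho(p_i^\sigma|_\pi).\eqno(*)$$
The claim follows.

2. Suppose that $\sigma$ satisfies $\mu$ and that a rule applies to $\theta$ at $\mu$. We show that it applies to $\sigma$ and adds the same equation.

For {\it Projection}, $p_i^\sigma|_\xi$ either begins with a constant or is one of the $u_k$. By $(*)$ it is $u_l$.

By the first part, the graph of $\sigma$ contains that of $\theta$. This settles {\it Cycle} and shows that covering is preserved.

For {\it Overlap}, let $z$ be the variable of the two leaves. The position $\xi$ is a residual of an occurrence $\alpha$ of $u_l$ in $q_e^\sigma$, and $\xi w$ is a residual of an occurrence $\beta$ of $u_k$ in $q_{e'}^\sigma$. Both $\alpha$ and $\beta$ are positions of $\sigma z$. They are comparable, since they have comparable residuals.

Suppose that $\beta=\alpha w'$. Then $(\sigma a)|_{w'}=\sigma b$. As $b$ covers $a$, the term $\sigma y$ is a subterm of $\sigma b$ for each variable $y$ of $a$. So $w'$ cannot lie strictly below a variable of $a$. It is thus a position of $a$, and its own only residual. Therefore $\xi w=\xi'w'$ for a residual $\xi'$ of $\alpha$. The residuals $\xi$ and $\xi'$ are comparable, hence equal, and $w'=w$. The rule applies to $\sigma$.

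Otherwise $\alpha=\beta w'$ with $w'$ not empty. As $a$ covers $b$, the same argument gives $\xi=\xi ww'$, which is impossible. \qed

A frame $c$ is {\it forced} if some unifier that has the frame $c$ has a run ending at the stage of $c$.

{\sbd Lemma:} (Growth) If $N$ has a forced unbounded frame, it has no finite complete set of unifiers.

Let $c$ be this frame, $\mu$ its stage and $\theta$ a unifier showing that it is forced. If there is a finite complete set, one of its elements $\tau$ has $\sigma_{c,n}$ as an instance for infinitely many $n$. By Lifting, $\theta$ is an instance of $\tau$. By Persistence, $\tau$ satisfies $\mu$.

Take one of these $n$ and write $\sigma=\sigma_{c,n}=\rho\tau$. Let $e,e',y_j,a,y_h,b$ be as in the definition of an unbounded frame. Let $a$ correspond to $u_l$ and $b$ to $u_k$. By Persistence, $e$ and $e'$ are leaves of $\tau$, with $q_e^\sigma=\rho q_e^\tau$ and $q_{e'}^\sigma=\rho q_{e'}^\tau$.

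At least $n$ places of $\sigma y_h$ carry $\sigma b$. Fix an occurrence of $y_h$ in $a$ and write $u_k$ at any subset of these places. This gives at least $2^n$ distinct representations $r$ of $\sigma a$, all with the same head as $\sigma a$. For each of them, the term $a$ with $u_l$ at $e$ and $r$ at $e'$ is a column. So $K_j$ has a place $d$ such that $q_e^\sigma|_d=u_l$ and $q_{e'}^\sigma|_d=r$.

The position $d$ is a residual of an occurrence $\alpha$ of $u_l$ in $q_e^\tau$. If $q_{e'}^\tau$ had a mark strictly above $\alpha$, then $q_{e'}^\sigma$ would have a mark at its root or at $d$, and it has none. So $\alpha$ is a position of $q_{e'}^\tau$ and $r=\rho(q_{e'}^\tau|_\alpha)$. Hence the fixed term $q_{e'}^\tau$ has at least $2^n$ subterms for infinitely many $n$, a contradiction. \qed

Consider now a maximal run of a unifier $\theta$, ending at $\mu$. Since {\it Cycle} does not apply, the graph is acyclic. Since {\it Projection} does not apply, every mark is closed or lies in $q_e$ for some leaf $e$. The run is {\it balanced} if, at $\mu$, any two arguments used respectively by two distinct leaves at the same variable cover each other.

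{\sbd Lemma:} (Balanced runs) A unifier $\theta$ that has a balanced maximal run is an instance of some $\sigma_{c,1}$.

Let $c$ consist of $\mu$, an enumeration in which every edge goes to an earlier variable, and the closed marks of $\theta$. The leaves of $c$ are those of $\theta$, and every argument used by a leaf at $y_j$ belongs to $S_j$. Let $\sigma=\sigma_{c,1}$. We define $\rho K_j$ by induction, so that $\rho\sigma y_j=\theta y_j$ and $\rho q_e^\sigma=q_e^\theta$ for the leaves $e$ at $y_j$.

Let $C$ be the context obtained from $\theta y_j$ by putting holes at the outermost positions where one of these $q_e^\theta$ has a mark. Consider a hole, at $\xi$, with $q_e^\theta|_\xi=u_l$. Let $a$ be the corresponding argument. For each other leaf $e'$ at $y_j$, the term $q_{e'}^\theta|_\xi$ exists and represents $\theta a$. Suppose that it has a mark at $w$, for an argument $b$. Since $b$ covers $a$, the term $\theta b$ is not a proper subterm of $\theta y$ for any variable $y$ of $a$. So $w$ is a position of $a$. Since {\it Overlap} does not apply, $a|_w=b$.

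Thus, for every leaf $e'$ at $y_j$, including $e$, we have $q_{e'}^\theta|_\xi=\theta r_{e'}$, where $r_{e'}$ is obtained from $a$ by replacing subterms equal to arguments of $e'$ by the corresponding $u_k$. The term $a$ and the terms $\sigma r_{e'}$ form a column, carried by some place $d$ of $K_j$. By induction $\rho\sigma a=\theta a$ and $\rho\sigma r_{e'}=\theta r_{e'}$. We write $v_d$ in this hole, do the same for the other holes, and take the resulting term as the body of $\rho K_j$. It has the required properties.

As $p_i^\theta$ and $p_i^\sigma$ agree above the leaves, $\theta=\rho\sigma$. \qed

{\sbd Lemma:} (Unbalanced runs) Let a maximal run of $\theta$, ending at $\mu$, be unbalanced. Then it is also a run of a filling $\sigma$ of an unbounded frame $c$ with stage $\mu$. Moreover, the set $M$ of $c$ and the lists of $\sigma$ have $O(v^3)$ elements altogether, and each column $(s,(r_e))$ in these lists has at most two marks in all, located at positions of $s$.

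There are distinct leaves $e$ and $e'$ at the same variable, using arguments $a$ and $b$, and a variable $y$ of $a$ that cannot be reached from the variables of $b$. Enumerate the variables so that every edge goes to an earlier variable, beginning with those that can be reached from the variables of $b$.

For each step of the run, select the marks named by the rule, and one mark responsible for each edge of the graph at that step. This selects at most $v(v^2+2)$ marks. Let $M$ be the set of the selected marks that are closed at $\mu$. This defines $c$. Every leaf of $\theta$ at $\mu$ is a leaf of $c$, and $e,e',a,y,b$ show that $c$ is unbounded.

We now choose the columns. A selected mark $(i,\xi,l)$ that is not in $M$ lies in a leaf at some $y_j$, and $\mu a_{i,l}\in S_j$. We put in the list of $y_j$ the column with term $\mu a_{i,l}$ and with $u_l$ at this leaf.

Next consider an {\it Overlap} step, with leaves $(i,\pi)$ and $(i',\pi')$ and marks $m=(i,\pi\xi,l)$ and $m'=(i',\pi'\xi w,k)$. Put
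$$t=(\mu t_i)|_\pi=(\mu t_{i'})|_{\pi'}\qquad A=\mu a_{i,l}\qquad B=\mu a_{i',k}.$$
Because of this step, $A|_w=B$. There are two cases, in which closed marks and leaves are taken at $\mu$.
\begin{itemize}
\item The mark $m$ is closed. Then $t|_\xi=A$, so $t|_{\xi w}=B$ and both marks are in $M$.
\item The mark $m$ lies in a leaf $(i,\pi\xi_1)$, where $\xi_1$ is a prefix of $\xi$. Then $(i',\pi'\xi_1)$ is another leaf at the same variable. Indeed this position exists in $p_{i'}$. A closed mark there could only be $m'$, with $\xi_1=\xi$ and $w$ empty, and then $t|_\xi=B=A$ would make $m$ closed. We add the column with term $A$, with $u_l$ at the first leaf, and with the term obtained by writing $u_k$ at the position $w$ of $\sigma A$ at the second.
\end{itemize}

Let $\sigma$ be the resulting filling, and consider a step of the run, starting at a stage $\nu$. The unifier $\sigma$ satisfies $\nu$. Its marks at positions of $\nu t_i$ belong to $M$, so they are marks of $\theta$. Hence every leaf of $\theta$ at $\nu$ is a leaf of $\sigma$ at $\nu$. A selected mark in such a leaf is either kept in $M$ or reproduced in the same leaf by a column of the first kind. So the graph of $\sigma$ at $\nu$ contains that of $\theta$, and cycles and coverings are preserved.

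The mark of a {\it Projection} step is at the position of a constant of $\mu t_i$, so it is in $M$. The two marks of an {\it Overlap} step are either in $M$ or reproduced, in the same leaves at $\nu$ and with the same $w$, by a column of the second kind. In all cases the step applies to $\sigma$. \qed

{\sbd Proposition:} (Criterion) For a flat linear problem $N$ the following are equivalent.
\begin{enumerate}
\item $N$ has a finite complete set of unifiers.
\item No forced frame is unbounded.
\item Every maximal run of every unifier is balanced.
\item The finitely many unifiers $\sigma_{c,1}$ form a complete set.
\end{enumerate}

By Growth, 1 implies 2. The lemma on unbalanced runs produces a forced unbounded frame, so 2 implies 3. By the lemma on balanced runs, 3 implies 4. Obviously 4 implies 1. \qed

{\sbd Proposition:} The existence of a finite complete set of unifiers for a linear problem is decidable, in coNP.

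Flatten the problem, and answer yes if $E$ is not unifiable. Otherwise, by the preceding results, there is no finite complete set if and only if there exist an unbounded frame $c$, a filling $\sigma$ of $c$ within the bounds of the last lemma, and a run of $\sigma$ ending at the stage of $c$. We guess
\begin{itemize}
\item the steps of the run, each with a pair of elements of $T$,
\item the enumeration and the set $M$,
\item the columns, each given by its term and its one or two marks,
\item the leaves, arguments and variable that make $c$ unbounded.
\end{itemize}
For each stage $\nu$, the set $\nu T$ is kept as a graph with at most $|T|$ nodes. Its positions have length at most $|T|$, and equality of subterms is equality of nodes. So the guess has polynomial size, and we can check in polynomial time that it describes an unbounded frame and a filling.

We do not write $\sigma$ out. Its marks are the elements of $M$ and those given by the columns, and we can list them. The conditions of the three rules depend only on this list and on the current stage, since leaves without marks play no role in them. They too are checked in polynomial time. \qed

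{\sbd Corollary:} There is an algorithm that, given a linear problem, either computes a finite minimal complete set of unifiers or correctly reports that there is no minimal complete set. In particular it decides whether there is a most general unifier.

When the $\sigma_{c,1}$ form a complete set, remove the redundant ones. Whether one is an instance of another is a second order matching problem, which is decidable \cite{HueLan}. \qed

{\sbd Corollary:} A flat linear problem in which all the arguments $a_{i,l}$ contain the same variables has a finite complete set of unifiers. For a single equation $F(a_1,\dots,a_n)=G(b_1,\dots,b_p)$, with $F\neq G$, $n,p\geq1$ and first order arguments, this condition is also necessary.

If the arguments contain the same variables, they do so at every stage, and all maximal runs are balanced. For the converse, take the flat form $F(a_1,\dots,a_n)=z$, $G(b_1,\dots,b_p)=z$. If the condition fails then, up to symmetry, some $a_i$ contains a variable that is not in some $b_j$. Take the stage $\mu_0$ and $M=\emptyset$, and enumerate the variables of $b_j$ first and $z$ last. This frame is unbounded, and it is forced by the empty run. \qed

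{\sbd Remark:} The equation $F(x)=G(0)$ is noted in \cite{VBN} to have infinitely many incomparable unifiers. It fails the condition above, so it has no minimal complete set.

For systems, the rules are needed. The equation $F(f(x,y))=G(f(y,x))$ has a finite complete set, and the problem $H(x')=x$, $L(0)=y$ has a most general unifier. Their union has no minimal complete set, because an {\it Overlap} step identifies $x$ and $y$ and so brings the leaves of $H$ and $L$ to the same variable.

\section{A Lower Bound and the Role of Linearity}

{\sbd Proposition:} The existence of a finite complete set of unifiers for a linear problem is coNP-hard.

We use two constants $0$ and $1$ and a constant $f$ of arity four. Consider $m\geq1$ propositional clauses with three literals each. We regard the propositional variables as first order variables and take new variables $y,z_0,\dots,z_m$. If the $l$-th literal of the $i$-th clause is $x$, let $a_{i,l}=f(x,0,z_{i-1},z_i)$. If it is $\neg x$, let $a_{i,l}=f(1,x,z_{i-1},z_i)$. Let $N$ be the flat linear problem
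$$F_i(a_{i,1},a_{i,2},a_{i,3})=f(1,0,z_i,z_i)\qquad(1\leq i\leq m)$$
$$G(y)=z_0\qquad\qquad H(0)=z_m.$$
For any $\theta$, the term $\theta a_{i,l}$ is larger than $\theta z_i$, so it is not a proper subterm of $\theta f(1,0,z_i,z_i)$. In a unifier, each $F_i$ is therefore a constant function or a projection. The $l$-th projection solves the $i$-th equation exactly when $z_{i-1}$ and $z_i$ have the same value and the variable of the $l$-th literal has the value, $0$ or $1$, that makes this literal true.

Suppose that the clauses are satisfiable. Fix a satisfying assignment and choose a true literal $l_i$ in each clause. Let $\mu$ be the stage of the equations $a_{i,l_i}=f(1,0,z_i,z_i)$ and let $M$ consist of the corresponding marks at the roots. The leaves of $G$ and $H$ are at the same variable $\mu z_0=\mu z_m$. If $y$ is enumerated first, the frame is unbounded. Any of its fillings reaches $\mu$ by $m$ {\it Projection} steps, so it is forced. Hence $N$ has no finite complete set.

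Suppose that the clauses are not satisfiable. Choose for each $F_i$ whether it is constant or which projection it is, and solve the first order equations given by the projections. If they have a most general unifier $\mu$, then some $F_i$ has been chosen constant, so $\mu z_0$ and $\mu z_m$ are distinct variables, different from $y$. Substitute $G(y)$ for the first and $H(0)$ for the second, and give each constant $F_i$ the value of its right-hand side. Every unifier that agrees with the choice is an instance of the unifier so obtained. There are $4^m$ choices, so $N$ has a finite complete set. \qed

This completes the proof of the main result. By contrast, the solvability of a linear problem is that of its first order part $E$, and is decided in polynomial time.

{\sbd Remark:} Both the dichotomy and its decidability fail if second order variables may occur twice. The unifiers of the classical equation $F(g(0))=g(F(0))$ are the terms $\lambda u.\,g^n(u)$, and they form an infinite minimal complete set. If we add this equation, with $F$ fresh, to a problem $P$, the result has a finite complete set exactly when $P$ has no solution. Levy \cite{Levy} has shown that solvability is undecidable for problems in which each second order variable occurs at most twice.

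{\sbd Remark:} Dowek \cite{Dowek} also sketches an algorithm for third order constants and for equations of arbitrary type. Our proofs use the absence of binders in the equations, and we make no claim about that extension.

\end{document}
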